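\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\NA}{\mathcal{N}(\mathbf{A})}
\newcommand{\CA}{\mathcal{C}(\mathbf{A})}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Finite Formula for the $\ell_p$ Null Space Constant\\
and the Exact Condition for Its Strict Increase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The null space constant decides whether $\ell_p$ minimization recovers all $k$-sparse signals. Chen and Gu proved that it increases strictly in $k$, is continuous in $p$, and almost surely increases strictly in $p$ for matrices with i.i.d.\ continuous entries. We prove that for every real matrix and every $p\in[0,1]$ the constant is attained at one of the finitely many null vectors of minimal support, although the underlying problem is non-convex. This gives its optimal rate of increase in $k$, shows that it is Lipschitz and piecewise analytic in $p$, and yields a necessary and sufficient condition for strict increase in $p$: some sparsest null vector must have two nonzero entries of different magnitudes. We then treat random matrices whose entries have atoms. For $M\times N$ random sign matrices, strict increase holds with high probability up to $N=\exp((1/3-\varepsilon)\ln^2M)$, and the constant $1/3$ is optimal.

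\textbf{Keywords:} $\ell_p$ minimization, null space constant, circuits, strict monotonicity, random sign matrices.
\end{abstract}

\section{Introduction}

Sparse recovery asks for the solution of an underdetermined system $\A\bx=\by$, $\A\in\mathbb{R}^{M\times N}$, with the fewest nonzero entries. This NP-hard task \cite{Natarajan} is the case $p=0$ of the family
\begin{equation}\label{lp}
\min_{\bx}\ \|\bx\|_p^p=\sum_{i=1}^N|x_i|^p\quad\text{subject to}\quad\A\bx=\by,\qquad 0\le p\le1,
\end{equation}
where $0^0=0$. The case $p=1$ is its convex relaxation, and the intermediate exponents give up convexity in exchange for weaker recovery conditions \cite{Chartrand,FoucartLai}. One quantity governs the whole family.

\begin{definition}
Let $\NA$ be the null space of $\A$. The null space constant $\gamma(\ell_p,\A,k)$ is the least $\gamma$ with
\begin{equation}\label{nsc}
\sum_{i\in S}|z_i|^p\le\gamma\sum_{i\notin S}|z_i|^p\qquad\text{whenever }\bz\in\NA\text{ and }\#S\le k.
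\end{equation}
\end{definition}

Problem \eqref{lp} recovers every $k$-sparse vector uniquely exactly when this constant is below $1$, and the constant is non-decreasing in $p$ \cite{GN}. Its computation is NP-hard in general \cite{TP}. Chen and Gu \cite{CG} showed that, as long as it is finite, it is strictly increasing in $k$ and continuous in $p$. They also showed that it is almost surely strictly increasing in $p$ if the entries of $\A$ are i.i.d.\ with a continuous distribution.

Other work estimates the constant through eigenvalues \cite{WYP}, or studies when it is below $1$ for large Gaussian matrices \cite{WXT}. For $p=1$ an exact description is available: by convexity it is enough to test the null vectors of minimal support \cite{Rockafellar,Kaba}. For $0<p<1$ and $k\ge2$, both sides of \eqref{nsc} are concave on each orthant and that argument breaks down. To our knowledge no finite formula was known in this range.

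This paper shows that the same finite test set works for all $p\in[0,1]$. We use it to strengthen each of the three theorems of \cite{CG}. In particular, their probabilistic sufficient condition for strict increase in $p$ becomes an exact criterion for every matrix. We then determine how far their theorem extends to random sign matrices.

\section{Main Contribution}

Throughout, $\NA\ne\{\mathbf0\}$, $r$ is the rank of $\A$, and $L+1=\mathrm{Spark}(\A)$ is the least support size of a nonzero null vector \cite{DE}. We take $1\le k\le L$, since the constant is infinite for $k>L$, and write $\gamma_k(p)=\gamma(\ell_p,\A,k)$.

A \emph{circuit} is a nonzero null vector whose support is minimal under inclusion. It is determined by its support up to scaling and has between $L+1$ and $r+1$ nonzero entries. Let $\CA$ contain one circuit for each such support. Each support extends to a set of $r+1$ columns of rank $r$, which carries no other circuit, so $\#\CA\le\binom N{r+1}$. The following lemma is the basis of all our results.

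\begin{lemma}\label{lem:circuit}
Let $0<p\le1$ and $\lambda_1,\dots,\lambda_N\in\mathbb R$. If $\sum_i\lambda_i|c_i|^p\le0$ for all $\bc\in\CA$, then $\sum_i\lambda_i|z_i|^p\le0$ for all $\bz\in\NA$.
\end{lemma}
\begin{proof}Given in Section~\ref{p:lem}.\end{proof}

Let $z_1^*\ge z_2^*\ge\cdots$ be the magnitudes of the entries of $\bz$, and put
\[
\theta_k(p,\bz)=\frac{\sum_{i\le k}(z_i^*)^p}{\sum_{i>k}(z_i^*)^p}.
\]

\begin{theorem}\label{thm:formula}
For every $p\in[0,1]$ and $1\le k\le L$,
\[
\gamma(\ell_p,\A,k)=\max_{\bc\in\CA}\theta_k(p,\bc).
\]
\end{theorem}
\begin{proof}Given in Section~\ref{p:formula}.\end{proof}

\begin{remark}
One list of circuits serves all $p$ and $k$. Its length is polynomial in $N$ when $r$ or $N-r$ is fixed. If $L=M$, Cramer's rule shows that the circuits have magnitudes $(|\det\A_{T\setminus\{i\}}|)_{i\in T}$ with $\#T=M+1$, so the constant is an explicit function of the maximal minors.
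\end{remark}

\begin{remark}
Suppose $2k\le L$, so that $\gamma_k(0)<1$. Then \eqref{lp} recovers all $k$-sparse vectors exactly for those $p$ below the smallest root in $[0,1]$ of the finitely many equations $\theta_k(p,\bc)=1$, and for all $p\in[0,1]$ if there is no root.
\end{remark}

\begin{remark}
The formula fails for every $p>1$. For $\A=[1\ 1\ 1]$ and $k=1$ each circuit gives $1$, whereas $(2,-1,-1)$ gives $2^{p-1}$.
\end{remark}

We next sharpen the strict increase in $k$ \cite[Theorem 1]{CG}.

\begin{theorem}\label{thm:k}
For $p\in[0,1]$ and $1\le k<L$,
\[
1+\gamma_{k+1}(p)\ge\frac{r+1-k}{r-k}\,\bigl(1+\gamma_k(p)\bigr).
\]
Equality holds for all $p$ and $k$ if $\NA$ is spanned by $(1,\dots,1)\in\mathbb R^{r+1}$.
\end{theorem}
\begin{proof}Given in Section~\ref{p:k}.\end{proof}

The continuity in $p$ \cite[Theorem 2]{CG} improves as follows. Let $\kappa$ be the largest ratio between the magnitudes of two nonzero entries of one circuit. This is the circuit imbalance measure of \cite{DHNV}.

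\begin{theorem}\label{thm:reg}
The interval $[0,1]$ splits into at most $k(r+1-k)(\#\CA)^2$ intervals, on each of which $\gamma_k$ equals the real analytic function $\theta_k(\cdot,\bc)$ of a single circuit. Moreover,
\[
\gamma_k(p)\le\gamma_k(q)\le\kappa^{q-p}\gamma_k(p)\qquad(0\le p\le q\le1).
\]
\end{theorem}
\begin{proof}Given in Section~\ref{p:reg}.\end{proof}

We now come to strict increase in $p$. Call a nonzero vector \emph{flat} if its nonzero entries all have the same magnitude. The proof of \cite[Theorem 3]{CG} shows that the absence of flat null vectors is sufficient. The exact condition is much weaker. Call $\A$ \emph{strict} if at least one null vector with exactly $L+1$ nonzero entries is not flat.

\begin{theorem}\label{thm:strict}
Let $p_0$ be the least $p\in[0,1]$ such that $\theta_k(p,\bc)=k/(L+1-k)$ for some non-flat circuit $\bc$, and let $p_0=1$ if there is no such $p$.
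\begin{itemize}
\item[1)] On $[0,p_0]$ we have $\gamma_k(p)=k/(L+1-k)$.
\item[2)] There is $\sigma>0$ such that $\gamma_k(q)-\gamma_k(p)\ge\sigma(q-p)$ for $p_0\le p\le q\le1$.
\item[3)] We have $p_0=0$, that is, $\gamma_k$ is strictly increasing on $[0,1]$, if and only if $\A$ is strict.
\end{itemize}
\end{theorem}
\begin{proof}Given in Section~\ref{p:strict}.\end{proof}

\begin{remark}
Thus either all of $\gamma_1,\dots,\gamma_L$ increase strictly, or all of them begin with a constant piece. This piece can end inside $(0,1)$. If $\NA$ is spanned by $(1,1,0,0,0)$ and $(0,0,4,1,1)$, then $\gamma_1(p)=\max\{1,4^p/2\}$. The example also shows that ``piecewise'' analyticity is the most that holds in general.
\end{remark}

Our last two theorems concern random matrices. Part 1) of the first, combined with Theorem~\ref{thm:strict}, contains \cite[Theorem 3]{CG} and adds a linear rate. Part 2) drops the continuity of the distribution.

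\begin{theorem}\label{thm:random}
Let $M<N$ and let the entries of $\A$ be independent.
\begin{itemize}
\item[1)] If their distributions have no atoms, then $\A$ is almost surely strict.
\item[2)] Suppose they are copies of a fixed random variable that is not almost surely constant. Then there are $c_0,c_1>0$, depending only on its distribution, such that for large $M$ and $N\le c_0M^{3/2}$, $\A$ is strict with probability at least $1-e^{-c_1M}$.
\end{itemize}
\end{theorem}
\begin{proof}Given in Section~\ref{p:random}.\end{proof}

For sign matrices we find the true range, which is superpolynomial. Below, ``with high probability'' means with probability tending to $1$ as $M\to\infty$.

\begin{theorem}\label{thm:sign}
Let the entries of $\A$ be independent and uniform on $\{-1,1\}$, and fix $0<\varepsilon<1/3$.
\begin{itemize}
\item[1)] If $M<N\le\exp((1/3-\varepsilon)\ln^2M)$, then $\A$ is strict with high probability.
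\item[2)] There are sequences $N_1(M)<N_2(M)$ with $\ln N_i\sim(1/3+\varepsilon)\ln^2M$ such that, with high probability, $\A$ is not strict for $N=N_1$ and is strict for $N=N_2$.
\end{itemize}
\end{theorem}
\begin{proof}Given in Section~\ref{p:sign}.\end{proof}

\begin{remark}
So $1/3$ is optimal, and beyond it the property is not monotone in $N$. The closest earlier result is that of Ferber, Sah, Sawhney and Zhu \cite{FSSZ}, who found the spark of a random sign matrix to first order when it is proportional to $M$. Like them, we combine a second moment count of null vectors with inverse Littlewood--Offord theory. Here we need more precise information, namely the entries of the null vectors at the exact value of the spark.
\end{remark}

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:circuit}}\label{p:lem}

\begin{proof}
First let $0<p<1$. By homogeneity and compactness, $Q_p(\bx)=\sum_i\lambda_i|x_i|^p/\|\bx\|_p^p$ attains its maximum $\mu$ over $\NA\setminus\{\mathbf0\}$ at some $\bz$. The function
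\[
G(\bx)=\sum_i(\lambda_i-\mu)|x_i|^p
\]
is nonpositive on $\NA$ and vanishes on the multiples of $\bz$. Choose a circuit $\bc$ whose support lies in that of $\bz$. For fixed $b\in\mathbb R$ and $R\to\infty$,
\begin{equation}\label{shift}
\int_{-R}^R\bigl(|t+b|^p-|t|^p\bigr)\,dt=\frac{(R+b)^{p+1}+(R-b)^{p+1}-2R^{p+1}}{p+1}=O(R^{p-1}).
\end{equation}
Subtracting $G(t\bz)=0$ under the integral sign, we obtain
\[
\int_{-R}^RG(t\bz+\bc)\,dt=\sum_{i:\,z_i\ne0}(\lambda_i-\mu)|z_i|^p\int_{-R}^R\bigl(|t+c_i/z_i|^p-|t|^p\bigr)\,dt\longrightarrow0.
\]
The integrand on the left is continuous and nonpositive, so it vanishes identically. At $t=0$ this says $Q_p(\bc)=\mu$. Hence
\[
Q_p(\bx)\le\max_{\bc\in\CA}Q_p(\bc)\qquad\text{for all }\bx\in\NA\setminus\{\mathbf0\}.
\]
Since $\CA$ is finite, letting $p\uparrow1$ gives the same inequality at $p=1$. The lemma follows.
\end{proof}

Estimate \eqref{shift} is an elementary form of the classical fact that $|t|^p$ is harmonic off the origin for the fractional Laplacian of order $1+p$ on the line. The argument above is the associated maximum principle.

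\subsection{Proof of Theorem~\ref{thm:formula}}\label{p:formula}

\begin{proof}
Let $g$ be the maximum in the statement. Clearly $\gamma_k(p)\ge g$. For $p>0$ and $\#S\le k$, apply Lemma~\ref{lem:circuit} with $\lambda_i=1$ on $S$ and $\lambda_i=-g$ off $S$. This gives \eqref{nsc} with $\gamma=g$. For $p=0$, the ratio $\theta_k(0,\bz)=k/(\|\bz\|_0-k)$ is largest at the sparsest nonzero null vectors, which are circuits. In particular $\gamma_k(0)=k/(L+1-k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:k}}\label{p:k}

\begin{proof}
Take a circuit $\bc$ with $1+\gamma_k(p)=\|\bc\|_p^p/\sum_{i>k}(c_i^*)^p$. The denominator has at most $r+1-k$ nonzero terms, so deleting the largest multiplies it by at most $(r-k)/(r+1-k)$. The new quotient is $1+\theta_{k+1}(p,\bc)\le1+\gamma_{k+1}(p)$. In the stated example, $1+\gamma_k(p)=(r+1)/(r+1-k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reg}}\label{p:reg}

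\begin{proof}
Each $\theta_k(\cdot,\bc)$ is a quotient of two positive sums of exponentials in $p$, with $k$ and at most $r+1-k$ terms. It is therefore analytic. After clearing denominators, $\theta_k(p,\bc)-\theta_k(p,\bc')$ becomes a linear combination of at most $2k(r+1-k)$ exponentials. By Rolle's theorem and induction, such a combination either vanishes identically or has fewer real zeros than terms. Cut $[0,1]$ at these zeros, for all pairs of distinct functions. On each resulting interval the functions have a fixed order, and Theorem~\ref{thm:formula} gives the first claim.

If $\bc$ has $s$ nonzero entries, differentiation gives
\begin{equation}\label{deriv}
\frac{\partial}{\partial p}\ln\theta_k(p,\bc)=\frac{\sum_{i\le k<j\le s}(c_i^*c_j^*)^p\ln(c_i^*/c_j^*)}{\sum_{i\le k<j\le s}(c_i^*c_j^*)^p}\in[0,\ln\kappa].
\end{equation}
Integrate from $p$ to $q$ and maximize over $\bc$ to get the second claim.
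\end{proof}

\subsection{Proof of Theorem~\ref{thm:strict}}\label{p:strict}

\begin{proof}
For a flat circuit, $\theta_k(\cdot,\bc)$ is a constant not exceeding $\gamma_k(0)$. If all circuits are flat, the theorem follows at once. Otherwise let $g(p)$ be the maximum of $\theta_k(p,\bc)$ over the non-flat circuits. Since $\gamma_k(p)\ge\gamma_k(0)$, Theorem~\ref{thm:formula} gives
\[
\gamma_k(p)=\max\{\gamma_k(0),g(p)\}.
\]
For a non-flat circuit the term $i=1$, $j=s$ in \eqref{deriv} is positive. The derivatives of the finitely many functions defining $g$ thus have a common lower bound $\sigma>0$ on $[0,1]$, and $g(q)-g(p)\ge\sigma(q-p)$ for $p\le q$.

As $g(0)\le\gamma_k(0)$, continuity shows that $g\le\gamma_k(0)$ on $[0,p_0]$, and that $g(p_0)=\gamma_k(0)$ if $p_0<1$. This proves 1) and 2). Finally, $p_0=0$ means that $k/(\|\bc\|_0-k)=k/(L+1-k)$ for a non-flat circuit $\bc$, which is strictness.
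\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}\label{p:random}

\begin{proof}
If $\A$ is not strict, it annihilates some $\bv\in\{0,\pm1\}^N$ with $1\le s=\|\bv\|_0\le M+1$. In case 1), as in \cite{CG}, each of these finitely many events has probability zero.

In case 2), let $\alpha<1$ bound the mass of every atom. By the Kolmogorov--Rogozin inequality \cite{Rogozin}, a signed sum of $s$ independent entries takes any given value with probability at most $C/\sqrt s$, where $C$ depends only on the distribution. The failure probability is thus at most
\[
\sum_{s=1}^{M+1}(2eN/s)^s\min\{\alpha,C/\sqrt s\}^M.
\]
Choose $c_0$ with $2ec_0\le1$ and $16\sqrt8\,ec_0C\le1/2$. For $s\le\sqrt M$ the terms are at most $e^{o(M)}\alpha^M$. For $\sqrt M<s\le M/8$ they are at most $M^{3M/16}(CM^{-1/4})^M$. For $s>M/8$ and large $M$ they are at most
\[
(16ec_0\sqrt M)^{M+1}\bigl(C\sqrt{8/M}\bigr)^M=O(\sqrt M\,2^{-M}).
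\]
All three bounds decay at least exponentially.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sign}}\label{p:sign}

The proof compares the support size at which flat null vectors first appear with the size at which null vectors of shape $(2,2,1,\dots,1)$ appear. We begin with first moment estimates and two lemmas. Throughout, $M$ is large.

Let $\xi$ be a vector of independent uniform signs, and put $\rho(\bv)=\Prob(\langle\xi,\bv\rangle=0)$. With $I=[-1/2,1/2]$, let
\[
\rho_t=\int_I|\cos\pi x|^t\,dx.
\]
This sequence is decreasing and log-convex, with $\rho_1=2/\pi$, $\rho_{t+2}/\rho_t=(t+1)/(t+2)$ and $\rho_t\sim\sqrt{2/(\pi t)}$. Consequently
\begin{equation}\label{wallis}
\frac t{t+1}\le\Bigl(\frac{\rho_{t+1}}{\rho_t}\Bigr)^2\le\frac{t+1}{t+2}.
\end{equation}
For an integer vector $\bv$ with $t$ nonzero entries, Fourier inversion and H\"older's inequality give the standard bound
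\begin{equation}\label{fourier}
\sup_y\Prob(\langle\xi,\bv\rangle=y)\le\int_I\prod_i|\cos\pi v_ix|\,dx\le\rho_t.
\end{equation}
For flat $\bv$, $\rho(\bv)$ equals $\rho_t$ if $t$ is even and $0$ if $t$ is odd. Define, for all $t$,
\[
F_t=2^t\binom Nt\rho_t^M.
\]
For even $t$ this is the expected number of null vectors in $\{0,\pm1\}^N$ of support size $t$.

In view of Theorem~\ref{thm:random}, we work in the range
\begin{equation}\label{range}
c_0M^{3/2}\le N\le\exp(\ln^2M),\qquad\text{and set}\quad t_*=\frac{M\ln M}{3\ln N}\ge\frac M{3\ln M}.
\end{equation}
The bound $F_t\le(2N)^t\rho_t^M$ gives
\begin{equation}\label{small}
F_t\le
\begin{cases}
e^{o(M)}(2/\pi)^M,&1\le t\le M/\ln^3M,\\
M^{(1/3-1/2+o(1))M},&M/\ln^3M<t\le t_*.
\end{cases}
\end{equation}
Hence $\sum_{1\le t\le t_*}F_t$ is exponentially small. We always have $F_{t+1}/F_t\le N$, and \eqref{wallis} gives
\begin{equation}\label{growth}
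\frac{F_{t+1}}{F_t}\ge\frac{2(N-t)}{t+1}\,e^{-M/(2t)}\ge\frac{N^{1-o(1)}}M\ge N^{1/4}\qquad(t_*<t\le M).
\end{equation}
Call $s$ \emph{admissible} if it is even, $2\le s\le M+1$, and $1/\ln M\le F_s\le N^2$. Then $s>t_*$, so $\ln s\sim\ln M$. From $\ln F_s=O(M)$ we get
\begin{equation}\label{balance}
s\ln(N/s)=\tfrac12M\ln s+O(M).
\end{equation}

\begin{lemma}\label{lem:second}
Assume \eqref{range} and let $s$ be admissible. Let $\mathcal V$ be the set of all vectors in $\mathbb Z^N$ with $s$ nonzero entries whose magnitudes are, in some order, $(1,\dots,1)$; or let it be the corresponding set for $(2,2,1,\dots,1)$. Put $Z=\#(\mathcal V\cap\NA)$. If $\E Z\to\infty$, then $Z>0$ with high probability. For the second choice of $\mathcal V$,
\begin{equation}\label{mean}
\E Z=\binom s2F_s\exp(-3M/s+o(1)).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\bv\in\mathcal V$ and let $\rho=\rho(\bv)$. For the second choice, condition on the signs at the two entries of magnitude $2$. With $m=s/2-1$,
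\[
\rho=\frac{\rho_{s-2}}2\Bigl(1+\frac{m(m-1)}{(m+1)(m+2)}\Bigr)=\rho_s\bigl(1-3/s+O(s^{-2})\bigr),
\]
which proves \eqref{mean}. For both choices $\rho\sim\rho_s$.

Let $\rho(\bv,\bw)$ be the probability that $\xi$ is orthogonal to both vectors. Signed permutations act transitively on $\mathcal V$, so
\begin{equation}\label{second}
\frac{\E Z^2}{(\E Z)^2}=\frac1{\#\mathcal V}\sum_{\bw\in\mathcal V}\Bigl(\frac{\rho(\bv,\bw)}{\rho^2}\Bigr)^M=\frac1{\E Z}\sum_{\bw\in\mathcal V}\Bigl(\frac{\rho(\bv,\bw)}\rho\Bigr)^M.
\end{equation}
By Chebyshev's inequality it suffices to bound this by $1+o(1)$. Let $J$ be the intersection of the supports of $\bv$ and $\bw$, and $j=\#J$.

\emph{Terms with $j\le s/2$.} Put $Y=\sum_{i\in J}\xi_iv_i$ and $Y'=\sum_{i\in J}\xi_iw_i$. Given the signs on $J$, the two orthogonality events are independent, with probabilities $b(Y)$ and $\tilde b(Y')$, say. As $\sum_iv_i$ is even, for every possible value $y$ of $Y$,
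\[
b(y)=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos(yx)\prod_{i\notin J}\cos(v_ix)\,dx.
\]
The product has modulus at most $\exp(-(s/2-2)x^2/2)$. Expanding $\cos(yx)$ gives
\[
b(y)=\beta_0-\beta_1y^2+O(y^4s^{-5/2}),\qquad\beta_1=O(s^{-3/2}),
\]
and $\tilde b$ has an expansion of the same form. The fourth and eighth moments of $Y,Y'$ are $O(j^2)$ and $O(j^4)$, and $\mathrm{Cov}(Y^2,Y'^2)=2\langle\bv,\bw\rangle^2-2\sum_iv_i^2w_i^2$. Since $\rho(\bv,\bw)-\rho^2=\mathrm{Cov}(b(Y),\tilde b(Y'))$, the Cauchy--Schwarz inequality for the remainder terms yields
\begin{equation}\label{corr}
\Bigl(\frac{\rho(\bv,\bw)}{\rho^2}\Bigr)^M\le\exp\Bigl(CM\Bigl(\frac{\langle\bv,\bw\rangle^2+j}{s^2}+\frac{j^3}{s^3}\Bigr)\Bigr)
\end{equation}
with an absolute constant $C$.

Regard $\bw$ as uniform on $\mathcal V$. If $j\le M^{3/5}$, then $Mj/s^2$ and $Mj^3/s^3$ tend to $0$ uniformly. Given the magnitudes of the entries of $\bw$, the product $\langle\bv,\bw\rangle$ is a weighted sum of independent signs with variance at most $16j$. Hence, for $\lambda=CM/s^2$, the conditional mean of $\exp(\lambda\langle\bv,\bw\rangle^2)$ is at most $(1-32\lambda j)^{-1/2}=1+o(1)$. These terms contribute at most $1+o(1)$ to \eqref{second}.

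If $M^{3/5}<j\le s/2$, then \eqref{corr} is at most $\exp(O(Mj/s))=N^{o(j)}$, because $M/s\le3\ln N/\ln M$. The probability of overlap $j$ is at most
\[
\binom sj\Bigl(\frac sN\Bigr)^j\le\Bigl(\frac{es^2}{jN}\Bigr)^j\le\bigl(O(N^{-1/15})\bigr)^j.
\]
These terms contribute $o(1)$.

\emph{Terms with $j>s/2$.} We show that their part of the last sum in \eqref{second} is $O(1)$. Let $U=\{i:v_i=w_i\in\{-1,1\}\}$. Replacing $\bw$ by $-\bw$ if necessary, which costs a factor $2$, we may assume $\#U\ge s/4-2$. Let $h$ count the indices in the support of $\bv$ at which $w_i\ne v_i$. Then also $\#U\ge s-h-2$. If $h=0$, then $\bw=\bv$ and the term is $1$. Otherwise $\bv-\bw$ has at least $h$ nonzero entries and vanishes on $U$. Exposing first the signs off $U$ and using \eqref{fourier} twice, we get
\[
\rho(\bv,\bw)\le\rho_h\,\rho_{\#U}.
\]

If $1\le h\le M/\ln^3M$, then $\#U\sim s$, so $\rho(\bv,\bw)/\rho\le2/\pi+o(1)$. Such a $\bw$ differs from $\bv$ in at most $2h$ places, so there are at most $(5N)^{2M/\ln^3M}=e^{o(M)}$ of them. Their total is $o(1)$.

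If $h>M/\ln^3M$, then $\rho(\bv,\bw)/\rho\le M^{-1/2+o(1)}$. The number of all $\bw$ with $j>s/2$ is at most $8^s(2eN/s)^{s/2}$, which is $M^{(1/4+o(1))M}$ by \eqref{balance}. Their total is again $o(1)$.
\end{proof}

The second lemma measures the loss in \eqref{fourier} for nearly extremal vectors.

\begin{lemma}\label{lem:stab}
For every $\tau\in(0,1)$ there are $\delta\in(0,1/2)$ and $t_0$ with the following property. Let $t\ge t_0$, and let $\bv\in\mathbb Z^t$ have nonzero entries with greatest common divisor $1$. If $\rho(\bv)\ge(1-\delta)\rho_t$, then
\[
\rho(\bv)\le\rho_t\exp\Bigl(-\frac{(1-\tau)W}{2t}\Bigr),\qquad W=\sum_i(v_i^2-1).
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $t\to\infty$ and $\rho(\bv)/\rho_t\to1$. By \eqref{fourier} they have $W>0$.

For a positive integer $a$, the function $f_a(x)=|\cos\pi ax|^t/\rho_t$ is a probability density on $I$ with period $1/a$. If $a>b\ge1$, then
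\[
\int_If_a(x)\cos(2\pi bx)\,dx=0,\qquad\int_If_b(x)\cos(2\pi bx)\,dx=\frac t{t+2}.
\]
Thus $\|f_a-f_b\|_1\ge1/2$, and Cauchy--Schwarz gives $(\int_I\sqrt{f_af_b})^2\le1-\|f_a-f_b\|_1^2/4\le15/16$. By \eqref{fourier} and the arithmetic--geometric mean inequality,
\[
\frac{\rho(\bv)}{\rho_t}\le\int_I\prod_if_{|v_i|}^{1/t}\le\frac1{t^2}\sum_{i,l}\int_I\sqrt{f_{|v_i|}f_{|v_l|}}.
\]
So all but $o(t^2)$ pairs satisfy $|v_i|=|v_l|$. Hence one magnitude $a$ occurs $n\sim t$ times.

Let $X$ have density $|\cos\pi ax|^n/\rho_n$ on $I$. For every $i$ with $|v_i|\ne a$, \eqref{fourier} gives $\E|\cos\pi v_iX|\ge\rho(\bv)/\rho_n$. Therefore
\begin{equation}\label{cos}
\E\cos^2(\pi v_iX)\to1\quad\text{uniformly over these }i.
\end{equation}
If $a$ does not divide $v_i$, periodicity makes this expectation $1/2$. So eventually $a$ divides all entries, and $a=1$. By Scheff\'e's lemma, $\pi\sqrt nX$ then converges in total variation to a standard Gaussian. The expectation in \eqref{cos} is thus $(1+e^{-2v_i^2/n})/2+o(1)$ uniformly, and $V=\max_i|v_i|$ satisfies $V^2=o(t)$. Also $V^2\le2W$, since $V\ge2$.

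The function $y^{-2}\ln\cos y$ decreases on $(0,\pi/2)$, so $|\cos\pi v_ix|\le|\cos\pi x|^{v_i^2}$ for $|x|\le1/(2V)$. On the rest of $I$, the product in \eqref{fourier} is at most $(2Vx)^4e^{-n\pi^2x^2/2}$. Hence $\rho(\bv)\le\rho_{t+W}+O(V^4t^{-5/2})$. By \eqref{wallis},
\[
\frac{\rho(\bv)}{\rho_t}\le\Bigl(1+\frac W{t+1}\Bigr)^{-1/2}+o\bigl(\min\{1,W/t\}\bigr).
\]
The left side tends to $1$, so $W/t\to0$. The right side is then $1-(1/2-o(1))W/t$, which contradicts the choice of the sequence.
\end{proof}

\begin{proof}[Proof of part 1)]
We may assume \eqref{range}. Suppose first that $F_t<1/\ln M$ for all even $t$ with $2\le t\le M+1$. By \eqref{small} and \eqref{growth} their sum is $o(1)$. With high probability no flat null vector has support size at most $M+1$, and $\A$ is strict.

Otherwise let $s$ be the least positive even integer with $F_s\ge1/\ln M$. It is admissible, because $F_s\le N^2F_{s-2}$. As before, with high probability no flat null vector has support size below $s$. By \eqref{balance},
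\[
M/s\le(2/3-2\varepsilon+o(1))\ln M,
\]
so the mean \eqref{mean} is at least $M^{6\varepsilon-o(1)}$. By Lemma~\ref{lem:second}, with high probability there is a non-flat null vector of support size $s$. If the spark equals $s$, this vector makes $\A$ strict. If the spark is smaller, no sparsest null vector is flat, and $\A$ is again strict.
\end{proof}

For part 2) we use the inverse Littlewood--Offord theorem of Nguyen and Vu \cite[Theorem 2.1]{NV}. Fix $C>0$ and $0<\eta<1$, and let $\bv\in\mathbb Z^t$ satisfy $\bar\rho=\sup_y\Prob(\langle\xi,\bv\rangle=y)\ge t^{-C}$. The theorem states that all but at most $\eta t$ entries of $\bv$ lie in a proper symmetric generalized arithmetic progression of some rank $d=O_{C,\eta}(1)$ and of size $O_{C,\eta}(\bar\rho^{-1}t^{-d/2})$. If the entries are nonzero, $\rho(\bv)\ge e^{-4}\rho_t$ and $t$ is large, this forces $d=1$. In that case,
\begin{equation}\label{inverse}
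\text{after scaling, all but at most $\eta t$ entries lie in }\{\pm1,\dots,\pm K\},\quad K=K(\eta).
\end{equation}

\begin{proof}[Proof of part 2)]
Choose an even $s$ with $M/s\sim(2/3+2\varepsilon)\ln M$. Then $M^{2s}\le e^{3M}$. Let $N_1$ and $N_2$ be the least $N\ge s$ with $F_s\ge\ln M$ and with $F_s\ge M^3$, respectively. We have $F_s<1$ for $N\le2s$, and the step from $N-1$ to $N>2s$ multiplies $F_s$ by $N/(N-s)<2$. So $F_s\le2\ln M$ at $N_1$ and $F_s\le2M^3$ at $N_2$, and $N_1<N_2$. In both cases $\ln F_s=O(M)$, which gives \eqref{balance} and hence $\ln N_i\sim(1/3+\varepsilon)\ln^2M$. Thus \eqref{range} holds and $s$ is admissible.

For $N=N_2$, \eqref{small} and \eqref{growth} give $\sum_{1\le t<s}F_t=o(1)$, while \eqref{mean} is at least $M^{3-6\varepsilon-o(1)}\to\infty$. As in part 1), $\A$ is strict with high probability.

Now let $N=N_1$. By Lemma~\ref{lem:second}, with high probability there is a flat null vector of support size $s$. It remains to show that with high probability there is no non-flat circuit of any support size $t\le s$. Every circuit is a multiple of an integer vector, so \eqref{fourier} applies to it.

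We use a standard row exposure argument (compare \cite{KKS}). Fix a support, a proper subset $B$ of it with $\#B=b$, and the entries of $\bv$ off $B$. The probability that $\A$ has a circuit $\bv$ with these data and with $\rho(\bv)\le u$ is at most
\begin{equation}\label{expose}
\binom Mb u^{M-b}\le(M/u)^b\,u^M.
\end{equation}
Indeed, the columns indexed by $B$ must be independent, so some $b$ rows determine $\bv$. Conditionally on these rows, each other row annihilates $\bv$ independently, with probability at most $u$.

Taking $b=t-1$, the remaining entry equal to $1$, and $u=\rho_t$, we see that a circuit of size $t$ exists with probability at most $M^{2t}F_t$. Here $\ln(2NM^2)\sim\ln N$, so the bounds in \eqref{small} also hold for $M^{2t}F_t$. This excludes all $t\le t_*$.

For $t_*<t\le s$, take $\delta$ from Lemma~\ref{lem:stab} with $\tau=\varepsilon/2$, and divide the non-flat circuits of size $t$ into three classes.

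(i) $\rho(\bv)\le e^{-4}\rho_t$. By \eqref{expose} with $b=t-1$, such a circuit exists with probability at most $M^{2t}e^{-4M}F_t\le e^{-M}F_t$.

(ii) $e^{-4}\rho_t<\rho(\bv)\le(1-\delta)\rho_t$. Apply \eqref{inverse} with $\eta=\delta/6$, and let $B$ be the exceptional set. For each support there are at most $(4K)^t=e^{o(M)}$ choices of $B$ and of the entries off $B$. By \eqref{expose}, the probability is at most
\[
e^{o(M)}M^{2\eta t}(1-\delta)^MF_t\le e^{-\delta M/3}F_t.
\]

(iii) $\rho(\bv)>(1-\delta)\rho_t$. Scale $\bv$ to an integer vector with greatest common divisor $1$, and put $a=(1-\tau)M/(2t)$. Then
\[
3a\ge(1-\varepsilon/2)(1+3\varepsilon-o(1))\ln M\ge(1+\varepsilon)\ln M.
\]
Sum $\rho(\bv)^M$ over supports, signs, and all lists of magnitudes other than $(1,\dots,1)$. By Lemma~\ref{lem:stab}, the probability for this class is at most
\[
F_t\Bigl[\Bigl(1+\sum_{m\ge2}e^{-a(m^2-1)}\Bigr)^t-1\Bigr]=O(M^{-\varepsilon})F_t.
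\]

By \eqref{growth}, $\sum_{t_*<t\le s}F_t\le2F_s\le4\ln M$. The three classes therefore have total probability $O(M^{-\varepsilon}\ln M)$. With high probability every sparsest nonzero null vector is flat, and $\A$ is not strict.
\end{proof}

\section{Conclusion}

For all $p\in[0,1]$, the null space constant of a real matrix is a maximum of explicit ratios over its circuits. This formula gives the optimal growth in $k$, piecewise analyticity in $p$, and a complete description of the matrices for which the constant increases strictly in $p$. Random sign matrices have this property with high probability up to $\exp((1/3-\varepsilon)\ln^2M)$ columns, and $1/3$ cannot be enlarged. Two questions remain open here: the true number of analytic pieces for a random matrix, and the analogue of Theorem~\ref{thm:sign} for other discrete distributions.

\begin{thebibliography}{99}
\small
\bibitem{Chartrand} R. Chartrand, Exact reconstruction of sparse signals via nonconvex minimization, \emph{IEEE Signal Process. Lett.} 14 (2007).
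\bibitem{CG} L. Chen and Y. Gu, On the null space constant for $\ell_p$ minimization, \emph{IEEE Signal Process. Lett.} 22 (2015); arXiv:1503.00426.
\bibitem{DHNV} D. Dadush, S. Huiberts, B. Natura and L. A. V\'egh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, \emph{Proc. STOC} (2020).
\bibitem{DE} D. L. Donoho and M. Elad, Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization, \emph{Proc. Natl. Acad. Sci. USA} 100 (2003).
\bibitem{FSSZ} A. Ferber, A. Sah, M. Sawhney and Y. Zhu, Sparse recovery properties of discrete random matrices, arXiv:2203.06115.
\bibitem{FoucartLai} S. Foucart and M.-J. Lai, Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$, \emph{Appl. Comput. Harmon. Anal.} 26 (2009).
\bibitem{GN} R. Gribonval and M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure, \emph{Appl. Comput. Harmon. Anal.} 22 (2007).
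\bibitem{Kaba} M. D. Kaba, M. Zhao, R. Vidal, D. P. Robinson and E. Mallada, Generalized nullspace property for structurally sparse signals, preprint (2019).
\bibitem{KKS} J. Kahn, J. Koml\'os and E. Szemer\'edi, On the probability that a random $\pm1$-matrix is singular, \emph{J. Amer. Math. Soc.} 8 (1995).
\bibitem{Natarajan} B. K. Natarajan, Sparse approximate solutions to linear systems, \emph{SIAM J. Comput.} 24 (1995).
\bibitem{NV} H. Nguyen and V. Vu, Optimal inverse Littlewood--Offord theorems, \emph{Adv. Math.} 226 (2011); arXiv:1004.3967.
\bibitem{Rockafellar} R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in \emph{Combinatorial Mathematics and Its Applications}, Univ. of North Carolina Press (1969).
\bibitem{Rogozin} B. A. Rogozin, An estimate for concentration functions, \emph{Theory Probab. Appl.} 6 (1961).
\bibitem{TP} A. M. Tillmann and M. E. Pfetsch, The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing, \emph{IEEE Trans. Inf. Theory} 60 (2014).
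\bibitem{WYP} C. Wang, S. Yue and J. Peng, When is $P$ such that $l_0$-minimization equals to $l_p$-minimization, arXiv:1511.07628.
\bibitem{WXT} M. Wang, W. Xu and A. Tang, On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$, \emph{IEEE Trans. Inf. Theory} 57 (2011).
\end{thebibliography}

\end{document}
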